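# Sharp high dimension low sample size limits of robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Marron showed that the first spherical principal component stays consistent, for fixed sample size $n$ and growing dimension $d$, when the data contain one isotropic Gaussian outlier. We allow $k$ arbitrary outliers and find the minimax error of the $l$th principal component, up to constants, for all $n$, $d$ and $k$ and every spectrum in which the $l$th eigenvalue is separated from its neighbors. For fixed $n$, a spike of size $d^{\alpha_l}$ can be recovered if and only if $\alpha_l>1$ and $n\ge 2k+l$. An unknown center costs exactly one more observation. Near breakdown the error is inflated by the factor $(n/s)^{s/(s-l+1)}$, where $s=n-2k$, and this exponent is sharp. Spherical PCA does not reach these limits, but a consensus of PCAs on subsamples does.

**Keywords and phrases:** Breakdown, minimax rate, outlier, spherical PCA, spike model.

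**Contents:** 1. Introduction. 2. Underlying Gaussian model. 3. Impact of outliers. 4. Multi-spike model. 5. Discussion.

## 1. Introduction

In high dimension, low sample size (HDLSS) data, principal component analysis (PCA) can recover a direction only if its variance is large. Jung and Marron [1] showed that, for fixed $n$, a spike of size $d^\alpha$ is recovered when $\alpha>1$ and lost when $\alpha<1$. One bad observation can destroy the recovery. Three lines of work bear on how many bad observations a better method can withstand.

The first uses spatial signs. Spherical PCA (SPCA), due to Locantore et al. [2], applies PCA to observations rescaled to unit length. Zhou and Marron [3] proved that its first direction remains consistent for $\alpha>1$ when one observation is an independent isotropic Gaussian vector. They assumed a known center, and left open breakdown, centering, other outlier configurations and non-Gaussian data. Han and Liu [4] studied a related method for growing $n$. Cen, Yan and Cho [5] replaced signs by projections onto the spans of small blocks of data. Their error bound contains a term proportional to the fraction of outliers.

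The second is minimax theory under contamination. Chen, Gao and Ren [6] and Minasyan and Zhivotovskiy [7] found optimal rates for Gaussian covariance matrices when the fraction of outliers is below a constant smaller than $1/2$. The resulting eigenvector bounds do not tend to zero if $n$ is fixed or $k/n$ stays away from zero. For the Gaussian mean, Peng and Neykov [8] recently found the rate up to the breakdown point. There the effective sample size is $n-2k$, and the squared bias diverges logarithmically.

The third is robust subspace recovery. Maunu and Lerman [9, Lemma 1] showed that an $l$-dimensional subspace is identifiable when $n\ge2k+l$, provided the good points lie exactly in it and in general position. They left the general noisy problem open. Chen, Ma and Fattahi [10] give an algorithm with error bounds for noisy data.

This paper determines the minimax rate for principal subspaces and individual principal directions, for all $n$, $d$ and $k$ (Theorem 2.1). The upper and lower bounds match without logarithmic factors, and the spikes may have entirely different orders. Near breakdown the answer is unlike that for the mean. With $s=n-2k$, the effective sample size is $s^3/n^2$ when $s\gtrsim\log n$, and for smaller $s$ it follows a power law that depends on $l$. To our knowledge, neither regime was known. Section 4 gives the exact breakdown number and the exact cost of centering in the model of [3]. It also removes Gaussianity for fixed $n$, and shows why SPCA has to be replaced.

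### 1.1. Notation

The clean data matrix is $A=[X_1,\dots,X_n]$. Except in Theorem 4.3, its columns are independent $N_d(\mu,\Sigma)$ vectors. Put $h=0$ if $\mu$ is known to be zero, and $h=1$ if $\mu\in\mathbb R^d$ is unknown. We observe a matrix $A^*$ that differs from $A$ in at most $k$ columns. The positions and values of these outliers may depend on $A$, $\mu$ and $\Sigma$. Throughout,
$$s=n-2k .$$

The eigenvalues of $\Sigma$ are $\nu_1\ge\dots\ge\nu_d$, with unit eigenvectors $u_1,\dots,u_d$. The projection onto the span of $u_1,\dots,u_j$ is $P_j$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_j(\cdot)$ for the $j$th largest singular value.

An integer $l$ with $1\le l<d$ and a number $\gamma\in(0,1]$ are fixed. Positive constants $c,C$ depend only on $l$ and $\gamma$, and may change from line to line.

### 1.2. Spiked covariance model

Given any $\lambda_1\ge\dots\ge\lambda_d>0$, let
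$$\mathcal C=\{\Sigma:\ |\nu_i/\lambda_i-1|\le\gamma/8\text{ for all }i\},\qquad \tau_j=\sum_{i>j}\lambda_i .$$
The eigenvectors are unrestricted. There is a *gap at $j$* if $\lambda_j\ge(1+\gamma)\lambda_{j+1}$. By convention there is always a gap at $0$.

The multi-spike model of [3] is the special case
$$\lambda_i=d^{\alpha_i},\qquad \alpha_1>\dots>\alpha_m>0,\qquad \alpha_i=0\ \text{ for } i>m. \tag{1.1}$$

### 1.3. Consensus PCA

Suppose $s\ge j+h$. For a set $S$ of $s$ indices, let $A^*_S$ consist of the corresponding columns of $A^*$, centered at their own mean if $h=1$. Define $A_S$ from $A$ in the same way. Let $\widehat P_j(S)$ project onto the first $j$ left singular vectors of $A^*_S$.

Choose a set $\widehat T$ of $n-k$ indices that minimizes
$$\operatorname{diam}(T)=\max_{S,S'\subset T,\ |S|=|S'|=s}\|\widehat P_j(S)-\widehat P_j(S')\| ,$$
and put $\widehat P_j=\widehat P_j(S)$ for any $S\subset\widehat T$ of size $s$. Finally, let $\widehat u_l$ be a leading eigenvector of $\widehat P_l-\widehat P_{l-1}$, where $\widehat P_0=0$. Ties are broken by a fixed measurable rule.

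We call this *consensus PCA*. It uses $k$ but not the spectrum. It combines subsample fitting, as in RANSAC [11], with selection of a tight cluster of estimates, as in Hsu and Sabato [12].

### 1.4. Consistency and minimax rates

The error of an estimator is its worst case over the outliers:
$$\operatorname{err}_k(\widehat u)=\sup_{A^*}\sin\operatorname{Angle}(\widehat u(A^*),u_l),\qquad \operatorname{err}_k(\widehat P)=\sup_{A^*}\|\widehat P(A^*)-P_j\| .$$
For Borel estimators these are universally measurable functions of $A$.

- An estimator is *consistent* if $\operatorname{err}_k\to^p0$, uniformly over $\Sigma\in\mathcal C$ and the allowed $\mu$.
- A number $R$ is the *minimax rate* if both of the following hold.
  - **(U)** For each $\delta\in(0,1)$, some estimator has $\Pr(\operatorname{err}_k>C\delta^{-2}R)\le\delta$ for all $\Sigma\in\mathcal C$ and all allowed $\mu$.
  - **(L)** Every estimator has $\Pr(\operatorname{err}_k\ge cR)\ge c$ for some $\Sigma\in\mathcal C$ and some allowed $\mu$.

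In these definitions, estimators may depend on $k$ and on the class $\mathcal C$.

## 2. Underlying Gaussian model

This section states the main theorem and proves its upper bound. For $j\ge1$, put $q_j=s-j+1-h$ and
$$\rho_j=\Big(\frac ns\Big)^{s/q_j}\left(\sqrt{\frac{\tau_j}{s\lambda_j}}+\frac kn\sqrt{\frac{\lambda_{j+1}}{\lambda_j}}\right)\qquad\text{if }q_j\ge1. \tag{2.1}$$
Set $\rho_j=\infty$ if $q_j\le0$, and set $\rho_0=0$.

**Theorem 2.1.** *For all $n\ge1$, $0\le k\le n$, $d>l$ and $\lambda_1\ge\dots\ge\lambda_d>0$:*

- *if there is a gap at $l$, the minimax rate for $P_l$ is $\min(1,\rho_l)$;*
- *if there are gaps at $l-1$ and $l$, the minimax rate for $u_l$ is $\min(1,\rho_{l-1}+\rho_l)$.*

Thus, along any sequence of such problems, $u_l$ can be estimated consistently if and only if $\rho_{l-1}+\rho_l\to0$. For sufficiency, take $\delta=R^{1/4}$ in (U).

The lower bound is proved in Section 3. The upper bound starts from a deterministic fact.

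**Lemma 2.2.** *If $s\ge j+h$, consensus PCA satisfies*
$$\operatorname{err}_k(\widehat P_j)\le3\max_{|S|=s}\frac{\|(I-P_j)A_S\|}{\sigma_j(P_jA_S)} .$$

*Proof.* Call the maximum $\Delta$, and assume that all denominators are positive. Let $U,D,V$ hold the first $j$ singular vectors and values of $A_S$. Then $(I-P_j)U=(I-P_j)A_SVD^{-1}$ and $\sigma_j(A_S)\ge\sigma_j(P_jA_S)$. Since the projections have equal rank,
$$\|UU^T-P_j\|=\|(I-P_j)U\|\le\Delta.$$

Let $T_0$ index $n-k$ unaltered columns. Then $\operatorname{diam}(\widehat T)\le\operatorname{diam}(T_0)\le2\Delta$. The intersection $\widehat T\cap T_0$ contains a set $S_0$ of size $s$. Hence
$$\|\widehat P_j-P_j\|\le\|\widehat P_j-\widehat P_j(S_0)\|+\Delta\le3\Delta. \qquad\square$$

**Theorem 2.3.** *Let $1\le j\le l$ and $q_j\ge1$. For all $\Sigma\in\mathcal C$ and $\delta\in(0,1)$, with probability at least $1-\delta$, consensus PCA satisfies*
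$$\operatorname{err}_k(\widehat P_j)\le C\delta^{-1/q_j}\Big(\frac ns\Big)^{s/q_j}w,\qquad w=\sqrt{\frac{\tau_j}{s\lambda_j}}+\sqrt{\frac{\lambda_{j+1}}{\lambda_j}} .$$

This bound has order $\rho_j$ whenever $k/n$ or $\tau_j/(n\lambda_{j+1})$ is bounded below. In particular it does so for fixed $n$ and near breakdown.

*Proof.* Write $q=q_j$, and note that $q\le s\le(j+1)q$. Fix $S$. After an orthogonal transformation of the columns, $A_S$ consists of $s-h$ independent $N(0,\Sigma)$ vectors and $h$ zero columns. Therefore
$$\sigma_j(P_jA_S)\ge\sqrt{\nu_j}\,\sigma_j(Z),$$
where $Z$ is a $j\times(s-h)$ standard Gaussian matrix independent of $W=\|(I-P_j)A_S\|$.

The distance from a row of $Z$ to the span of the other rows has the $\chi_q$ law. Also, $\sigma_j(Z)$ is at least $j^{-1/2}$ times the least of these distances. The Chernoff bound $\Pr(\chi_q\le y)\le(y\sqrt{e/q})^q$ gives
$$\Pr(\sigma_j(Z)\le y)\le(Cy/\sqrt s)^q\qquad\text{for all }y>0.$$

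Chevet's inequality [13] gives $EW\le C(\sqrt{\tau_j}+\sqrt{s\lambda_{j+1}})$. Moreover, $W$ is a $\sqrt{\nu_{j+1}}$-Lipschitz function of standard Gaussian variables. Since $q\le s$, Gaussian concentration gives the same bound for $(EW^q)^{1/q}$. Conditioning on $W$,
$$\Pr\Big(\frac W{\sigma_j(P_jA_S)}>x\Big)\le E\Big(\frac{CW}{x\sqrt{s\lambda_j}}\Big)^q\le\Big(\frac{Cw}x\Big)^q .$$
There are at most $(en/s)^s\le\{C(n/s)^{s/q}\}^q$ sets $S$. A union bound and Lemma 2.2 finish the proof. $\square$

*Proof of (U) in Theorem 2.1.* We may assume $R<1$. If a symmetric matrix is within $x$ of $u_lu_l^T$, then the angle between its leading eigenvector and $u_l$ has sine at most $2x$. So it suffices to estimate $P_j$ within $C\delta^{-2}\rho_j$ when $1\le j\le l$, $q_j\ge1$ and there is a gap at $j$. Put
$$\eta=\frac kn+\sqrt{\frac{\tau_j}{n\lambda_{j+1}}},\qquad\text{so that}\qquad \rho_j\ge\Big(\frac ns\Big)^{s/q_j}\eta\sqrt{\frac{\lambda_{j+1}}{\lambda_j}}. \tag{2.2}$$
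Let $c_0$ be a small constant. If $\eta\ge c_0\delta$, Theorem 2.3 and (2.2) give the claim.

Suppose $\eta<c_0\delta$, which forces $n\ge2$. Here we use the empirical characteristic function, as Bahmani [14] did for the mean. If $h=1$, first replace the data by the differences $(X_{2t}-X_{2t-1})/\sqrt2$. In either case we have $n'\ge n/3$ independent $N(0,\Sigma)$ vectors, of which at most $k$ are altered.

For $\Gamma\in\mathcal C$, write $\Gamma_+=\Gamma+\lambda_{j+1}I$ and
$$F(\Gamma)=\sup_{a^T\Gamma_+a\le1}\Big|\frac1{n'}\sum_t\cos(a^TX_t^*)-e^{-a^T\Gamma a/2}\Big| .$$
Let $\widehat\Sigma$ minimize this continuous function over the compact set $\mathcal C$. Let $\widehat P$ project onto its first $j$ eigenvectors.

For clean data, symmetrization and the contraction inequality [13] give
$$EF(\Sigma)\le4\sqrt{\operatorname{tr}(\Sigma\Sigma_+^{-1})/n'}\le4\sqrt{(j+2\tau_j/\lambda_{j+1})/n'}\le C\eta .$$
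The outliers change $F$ by at most $2k/n'$. So with probability at least $1-\delta$, simultaneously for all $A^*$,
$$F(\widehat\Sigma)\le F(\Sigma)\le\zeta:=C\eta/\delta\le1/14,$$
where the last inequality fixes $c_0$.

Scale any $a\ne0$ so that $\max(a^T\Sigma_+a,a^T\widehat\Sigma_+a)=1$. Then $|e^{-a^T\Sigma a/2}-e^{-a^T\widehat\Sigma a/2}|\le2\zeta$, which implies $|a^T(\Sigma-\widehat\Sigma)a|\le7\zeta$. It follows that $\Sigma_+/2\preceq\widehat\Sigma_+\preceq2\Sigma_+$, and that
$$H=\widehat\Sigma_+^{-1/2}(\Sigma_+-\widehat\Sigma_+)\Sigma_+^{-1/2}\qquad\text{satisfies}\qquad\|H\|\le20\zeta .$$

We finish with a relative perturbation argument in the style of Li [15]. For $Q=(I-\widehat P)P_j$,
$$(I-\widehat P)HP_j=\widehat\Sigma_+^{-1/2}Q\Sigma_+^{1/2}-\widehat\Sigma_+^{1/2}Q\Sigma_+^{-1/2}.$$
Put $r=(\nu_j+\lambda_{j+1})/(\widehat\nu_{j+1}+\lambda_{j+1})$, where $\widehat\nu_i$ are the eigenvalues of $\widehat\Sigma$. The first term on the right has norm at least $r^{1/2}\|Q\|$, and the second has norm at most $r^{-1/2}\|Q\|$. The gap and the definition of $\mathcal C$ give $r\ge1+\gamma/4$ and $r\ge\lambda_j/(3\lambda_{j+1})$. Hence, by (2.2),
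$$\|\widehat P-P_j\|=\|Q\|\le C\zeta\sqrt{\lambda_{j+1}/\lambda_j}\le C\rho_j/\delta. \qquad\square$$

## 3. Impact of outliers

If two clean samples share $s$ columns, then $k$ outliers in each can make them identical. We construct such pairs with well separated eigenvectors. Near breakdown, the shared points are chosen so that their leading scores lie unusually close to a hyperplane. The principal subspace can then be tilted about that hyperplane without those points revealing the tilt.

Fix $1\le j\le l$, and let $J$ be either $\{j+1\}$ or $\{j+1,\dots,d\}$. Put $\tau_J=\sum_{i\in J}\lambda_i$. Let $\rho_j(J)$ be $\rho_j$ with $\tau_j$ replaced by $\tau_J$.

**Theorem 3.1.** *Suppose there is a gap at $j$. Then (L) holds with $R=\min(1,\rho_j(J))$ for estimating*

- *$P_j$;*
- *$u_j$, if there is also a gap at $j-1$;*
- *$u_{j+1}$, if $J=\{j+1\}$ and there is also a gap at $j+1$.*

This gives (L) in Theorem 2.1. The choice $j=l$, $J=\{l+1,\dots,d\}$ yields $\min(1,\rho_l)$. For $l\ge2$, the third case yields $\min(1,\rho_{l-1}(\{l\}))$ for $u_l$. Since $\tau_{l-1}=\lambda_l+\tau_l$ and $q_{l-1}>q_l$, we have $\rho_{l-1}\le\rho_{l-1}(\{l\})+\rho_l$. So the larger of the two bounds suffices.

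### 3.1. Tilted models

Put $p=j-1+h$ and $q=q_j=s-p$. For $z\in\mathbb R^j$, let $x\in\mathbb R^p$ list $z_1,\dots,z_{j-1}$, followed by the constant $1$ if $h=1$. Write $\tilde z=(x,z_j)\in\mathbb R^{p+1}$.

Let $G$ be a matrix with rows $G_{j+1},\dots,G_d\in\mathbb R^{p+1}$. Under the *prior*, the rows in $J$ are independent and uniform on the sphere of radius $\kappa$, and the other rows are zero. Given $G$, an observation is
$$X=\begin{pmatrix}\Lambda_1^{1/2}z\\ \Lambda_2^{1/2}y\end{pmatrix},\qquad y=G\tilde z+\xi,\qquad (z,\xi)\sim N(0,I_d). \tag{3.1}$$
Here $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$ and $\Lambda_2=\operatorname{diag}(\lambda_{j+1},\dots,\lambda_d)$. We identify $X$ with $(z,y)$. Let $\mathbb P$ be the joint law of $G$ and a sample $A$ of $n$ conditionally independent observations.

The vector (3.1) is Gaussian, with mean zero if $h=0$. Its covariance is
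$$\Sigma_G=M\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix}M^T,\qquad M=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad B=\Lambda_2^{1/2}G^\circ\Lambda_1^{-1/2},$$
where $G^\circ$ consists of the columns of $G$ that multiply $z_1,\dots,z_j$. Note that
$$\|B\|\le b:=\kappa\sqrt{\tau_J/\lambda_j}.$$

**Lemma 3.2.** *If $b$ is at most a small constant, then $\Sigma_G\in\mathcal C$. Moreover, let $G,G'$ be in the support of the prior and put $\Delta=\|(B-B')e_j\|$. In each case of Theorem 3.1, the targets for $\Sigma_G$ and $\Sigma_{G'}$ are at distance at least $\Delta/4-Cb^2$.*

*Proof.* The singular values of $M$ lie in $[1-b,1+b]$. Hence $(1-b)^2\le\nu_i/\lambda_i\le(1+b)^2$, which proves the first claim.

For $i\le j$, put $f_i=(I-\Lambda_2/\lambda_i)^{-1}Be_i$ and $w_i=(e_i^T,f_i^T)^T$. The gap gives $\|f_i\|\le Cb$. Direct multiplication shows that
$$(\Sigma_G-\lambda_iI)w_i=\Sigma_G\begin{pmatrix}B^Tf_i\\0\end{pmatrix},\qquad \|B^Tf_i\|\le Cb^2. \tag{3.2}$$
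Take inner products of (3.2) with the eigenvectors $u_r$ of $\Sigma_G$. For $r>j$ we have $|\nu_r/(\nu_r-\lambda_i)|\le C$, so $\|(I-P_j)w_i\|\le Cb^2$. Consequently, $P_j$ is within $Cb$ of the projection onto the first $j$ coordinates.

If there is a gap at $j-1$, then $|\nu_r/(\nu_r-\lambda_j)|\le C$ also for $r<j$. Thus
$$\|(I-\Pi)w_j\|\le Cb^2,$$
where $\Pi=P_j$ in the first case and $\Pi=u_ju_j^T$ in the second. The same statements hold for $G'$.

The vector $w_j-w_j'$ vanishes in its first $j$ coordinates and has norm at least $\Delta$. Therefore, for small $b$,
$$\|(I-\Pi')(w_j-w_j')\|\ge\|(I-P_j')(w_j-w_j')\|\ge\Delta/2 .$$
It follows that $\|(\Pi-\Pi')w_j\|\ge\Delta/2-Cb^2$. Since $\|w_j\|\le2$, the first two cases are proved.

In the third case, $\Sigma_G$ is block diagonal. Its leading block has size $j+1$ and eigenvalues at least $(1-b)^2\lambda_{j+1}>\lambda_{j+2}$. So $P_{j+1}=P_{j+1}'$, and $\sin\operatorname{Angle}(u_{j+1},u_{j+1}')=\|P_j-P_j'\|$. $\square$

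Call $\kappa$ *hidden* if there are jointly distributed $(v,G,A,G',A')$ with the following properties.

1. The laws of $(G,A)$ and $(G',A')$ have densities with respect to $\mathbb P$, whose second moments under $\mathbb P$ are at most $C$.
2. $G$ follows the prior, and $v\in\mathbb R^{p+1}$ is a unit vector independent of $G$ with $Ev_{p+1}^2\ge c$. Each $G_i'$ is either $G_i$ or its reflection $G_i-2(G_i\cdot v)v$.
3. For each $i\in J$, conditionally on $(G,v)$, with probability at least $1/2$ row $i$ is reflected and $A,A'$ agree in at least $s$ columns.

**Lemma 3.3.** *If every $\kappa\in(0,\kappa_0]$ is hidden, then (L) holds with $R=\min(1,\kappa_0\sqrt{\tau_J/\lambda_j})$ in each case of Theorem 3.1.*

*Proof.* Choose $\kappa$ so that $b=\min(b_1,\kappa_0\sqrt{\tau_J/\lambda_j})$, where $b_1$ is a small constant. Let $\mathcal E$ be the event that $A$ and $A'$ agree in at least $s$ columns. We have
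$$\Delta^2=\frac{4v_{p+1}^2}{\lambda_j}\sum_{i\text{ reflected}}\lambda_i(G_i\cdot v)^2\le4b^2 .$$
For $i\in J$, $E[(G_i\cdot v)^2\mid v]=\kappa^2/(p+1)$. Properties 2 and 3 therefore give $E[\Delta^21_{\mathcal E}]\ge cb^2$. So, with probability at least $c$, the event $\mathcal E$ occurs and $\Delta\ge cb$. By Lemma 3.2, if $b_1$ is small enough, the two targets are then at distance at least $2c'b$ for a constant $c'>0$.

On $\mathcal E$, a single matrix $A^*$ differs from each of $A$ and $A'$ in at most $k$ columns. Fix an estimator, and let $\mathcal B$ be the set of pairs $(G,A)$ with $\operatorname{err}_k\ge c'b$. The triangle inequality gives
$$\Pr((G,A)\in\mathcal B)+\Pr((G',A')\in\mathcal B)\ge c .$$
By property 1 and the Cauchy–Schwarz inequality, the left side is at most $C\sqrt{\mathbb P(\mathcal B)}$. Thus $\mathbb P(\mathcal B)\ge c$, and the same bound holds conditionally on some value of $G$. $\square$

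### 3.2. Many points near a hyperplane

Suppose $q\ge1$, so that $s\le(p+1)q$. Let $K\ge1$ be a constant and suppose $s\le n/(2K)$. Put
$$\varepsilon=K(s/n)^{s/q}\le1/2 .$$
For $a\in[-1,1]^p$, define the slab
$$D_a=\{z:\ |z_1|,\dots,|z_{j-1}|\le1,\ \ |z_j+a\cdot x|\le\varepsilon\}.$$

The next lemma shows that forcing $s$ points into a random slab changes the law of the sample only moderately. It is the source of the exponent $s/q$. The proof uses the second moment method familiar from detection problems [16].

**Lemma 3.4.** *Fix $G$ and a constant $c_*>0$. Let $\psi_a$ be functions of one observation, jointly measurable with $a$, such that*
$$0\le\psi_a\le1_{D_a}(z)\qquad\text{and}\qquad E\psi_a=\pi:=c_*\varepsilon\quad\text{for all }a.$$
*Draw $a$ uniformly. Mark each of $n$ independent observations independently with probability $\psi_a$, and condition on there being at least $s$ marks. If $K$ is large enough in terms of $l$ and $c_*$, the resulting sample has a density $L$ with respect to the unconditioned sample, with $EL^2\le C(l,c_*)$.*

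*Proof.* Constants in this proof may depend on $c_*$, but not on $K$. Let $N\sim\operatorname{Bin}(n,\pi)$ and $\beta=\Pr(N\ge s)$. Let $\mathcal M_a$ be the event of at least $s$ marks. Then
$$L=\frac{E_a\Pr(\mathcal M_a\mid A)}\beta,\qquad EL^2=\frac{E_{a,a'}\Pr(\mathcal M_a\cap\mathcal M_{a'})}{\beta^2},$$
where $a,a'$ are independent and the two markings are independent given $A$. Put
$$\omega=n\pi/s=c_*K(s/n)^{p/q},$$
and take $c_*K\ge e$.

If $\omega\ge1$, then $\beta\ge1/2$, because a binomial median is at least $\lfloor n\pi\rfloor$. In this case $L\le2$. So assume $\omega<1$. Then $p\ge1$ and $q<p\log n$, which gives $s\le C\log n$.

*Overlap of two slabs.* Put $\theta=\|a-a'\|_\infty$ and $r=\min(1,\varepsilon/\theta)$. We claim that
$$\Pr(z\in D_a\cap D_{a'})\le C\varepsilon r. \tag{3.3}$$
Given $x$, the coordinate $z_j$ is confined to an interval of length $2\varepsilon$. This proves (3.3) when $\theta\le4\varepsilon$.

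For $\theta>4\varepsilon$, use also that $|(a-a')\cdot x|\le2\varepsilon$ on the intersection. If some $z_i$ has a coefficient of modulus at least $\theta/(2p)$ in this expression, then, given the other coordinates of $x$, it is confined to an interval of length $8p\varepsilon/\theta$. Otherwise the constant term has modulus $\theta$. Then $|(a-a')\cdot x|\ge\theta/2>2\varepsilon$ on $D_a$, and the intersection is empty. This proves (3.3).

*Counting marks.* Let $N_0,N_1,N_2$ count the observations with both marks, only the first, and only the second. On $\mathcal M_a\cap\mathcal M_{a'}$, with $i=\min(N_0,s)$, we have $N_0\ge i$ and $N_1,N_2\ge s-i$. Multinomial counts are negatively associated [17], so their joint upper tail is at most the product of the marginal upper tails. Hence
$$\Pr(\mathcal M_a\cap\mathcal M_{a'})\le\sum_{i=0}^s\Pr(N_0\ge i)\Pr(N\ge s-i)^2 .$$
By (3.3), $\Pr(N_0\ge i)\le(C\omega sr)^i/i!$. For $1\le t\le s\le n/2$,
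$$\frac{\Pr(N=t-1)}{\Pr(N=t)}=\frac{t(1-\pi)}{(n-t+1)\pi}\le\frac2\omega .$$
So $\Pr(N\ge t-1)\le(3/\omega)\Pr(N\ge t)$, and $\Pr(N\ge s-i)\le(3/\omega)^i\beta$. Therefore
$$EL^2\le\sum_{i=0}^s\frac{(Cs/\omega)^i}{i!}\,Er^i. \tag{3.4}$$

*Summing.* Since $\Pr(\theta\le t)\le t^p$, integration of the tails gives
$$Er^p\le\varepsilon^p\{1+p\log(1/\varepsilon)\},\qquad Er^{p+1}\le(p+1)\varepsilon^p .$$
For $i\le p$, Jensen's inequality and $\log(1/\varepsilon)\le(p+1)\log n$ give $Er^i\le(C\varepsilon\log n)^i$. As $\varepsilon/\omega=s/(c_*n)$, these terms of (3.4) sum to at most
$$\exp(Cs^2\log n/n)\le C.$$
For $i>p$, we have $Er^i\le(p+1)\varepsilon^p$. These terms sum to at most
$$Ce^{Cs}\omega^{-s}\varepsilon^p\le Ce^{Cs}\omega^{-q}(s/n)^p=Ce^{Cs}(c_*K)^{-q}.$$
Since $s\le(p+1)q$, this is bounded once $K$ is large enough. $\square$

### 3.3. Proof of Theorem 3.1

We exhibit hidden values of $\kappa$ and apply Lemma 3.3. The two summands of $\rho_j(J)$ may be treated separately, because the larger one is at least half of their sum.

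*A row coupling.* Suppose that $v$, the scores $z^{(1)},\dots,z^{(n)}$ and an index set $S$ have been drawn independently of $G$. Generate $A$ by (3.1), with fresh noise. For $i\in J$, let $\ell_g$ be the likelihood of the entries $(y_i^{(t)})_{t\in S}$ when $G_i=g$, and let $G_i^*$ be the reflection of $G_i$.

Independently for each such row, put $G_i'=G_i^*$ with probability $\min(1,\ell_{G_i^*}/\ell_{G_i})$, and put $G_i'=G_i$ otherwise. To form $A'$, keep all scores and all columns in $S$. Redraw the remaining $y$ entries from (3.1) with parameter $G'$.

Reflection is an involution that preserves the prior, so this Metropolis step gives $(G',A')$ the same law as $(G,A)$. The total variation distance between $N(m_1,I)$ and $N(m_2,I)$ is at most $\|m_1-m_2\|/2$. Hence, given $G$, $v$, $S$ and the scores, row $i$ is reflected with probability at least
$$1-\kappa\Big(\sum_{t\in S}(v\cdot\tilde z^{(t)})^2\Big)^{1/2}. \tag{3.5}$$

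Let $K$ be large enough for both applications of Lemma 3.4 below.

**Case 1: $q\le0$.** Draw $\max(n,p)$ independent standard Gaussian score vectors. Let $v$ be a unit vector orthogonal to $\tilde z^{(1)},\dots,\tilde z^{(p)}$, with $v=1$ if $p=0$. The vectors $x^{(1)},\dots,x^{(p)}$ are almost surely linearly independent, so $v_{p+1}\ne0$. The law of $v_{p+1}^2$ depends only on $j$ and $h$, so $Ev_{p+1}^2\ge c$.

Reflect all rows, and use the same scores and noise in both samples. Both pairs have law $\mathbb P$, and the first $\min(n,p)\ge s$ columns agree. Every $\kappa$ is hidden, so (L) holds with $R=1$.

**Case 2: $q\ge1$ and $s>n/(2K)$.** Here $(n/s)^{s/q}\le C$. Take $v=(0,\dots,0,1)$ and independent standard Gaussian scores.

For the first summand, use the row coupling with $S=\{1,\dots,n\}$. The expectation of (3.5) is at least $1-\kappa\sqrt n$. So every $\kappa\le1/(2\sqrt n)$ is hidden.

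For the second summand, we may assume $k\ge1$, and we use the standard total variation argument [6]. Take $J=\{j+1\}$ and always reflect. Use common scores, and couple each pair of columns maximally. A pair disagrees with probability at most $\kappa E|z_j|\le\kappa$. If $\kappa\le k/n$, Markov's inequality shows that at most $2k$ pairs disagree with probability at least $1/2$. So every $\kappa\le k/n$ is hidden.

**Case 3: $q\ge1$ and $s\le n/(2K)$.** Draw $a$ uniformly from $[-1,1]^p$, independently of $G$, and put $v=(a,1)/\|(a,1)\|$. Then $v_{p+1}^2\ge1/(p+1)$, and $|v\cdot\tilde z|\le\varepsilon$ on $D_a$.

Every slab has volume $2^j\varepsilon$ and lies in $[-p-1,p+1]^j$. Let $\varphi_j$ be the standard Gaussian density on $\mathbb R^j$, and let $c_1$ be its minimum on this cube.

For the first summand, take
$$\psi_a=c_11_{D_a}(z)/\varphi_j(z),$$
which has mean $2^jc_1\varepsilon$ and depends only on the scores. Draw the scores and marks conditionally on at least $s$ marks. Apply the row coupling with $S$ equal to the first $s$ marked indices. Lemma 3.4 gives property 1, and (3.5) is at least $1-\kappa\varepsilon\sqrt s$. Hence every
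$$\kappa\le\frac1{2\varepsilon\sqrt s}=\frac{(n/s)^{s/q}}{2K\sqrt s}$$
is hidden. This gives the first summand.

For the second summand, take $J=\{j+1\}$ and $\kappa\le1/\varepsilon$. Write $g=G_{j+1}$ and $g^\perp=g-(g\cdot v)v$, and put
$$\psi_a=\frac{c_11_{D_a}(z)}{\varphi_j(z)}\cdot\frac{\varphi_1(2)\,1\{|y_{j+1}-g^\perp\cdot\tilde z|\le1\}}{\varphi_1(y_{j+1}-g\cdot\tilde z)} .$$
On $D_a$ we have $|(g-g^\perp)\cdot\tilde z|\le\kappa\varepsilon\le1$, so $\psi_a\le1_{D_a}$. On the event that an observation is marked, $(z,y_{j+1})$ has subprobability density
$$c_1\varphi_1(2)\,1_{D_a}(z)\,1\{|y_{j+1}-g^\perp\cdot\tilde z|\le1\}.$$
Its mass is $\pi=2^{j+1}c_1\varphi_1(2)\varepsilon$ for all $a$ and $G$. The density is unchanged when $g$ is reflected. The remaining coordinates of $y$ are independent standard Gaussian variables under both parameters.

Always reflect $g$. Draw $n$ Bernoulli($\pi$) marks, conditioned on there being at least $s$ of them. At marked indices, give $A$ and $A'$ the same columns, drawn from the common marked law. Draw the other columns from the respective unmarked laws.

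The pair $(G',a)$ has the same law as $(G,a)$. Thus, given its parameter, each sample has the law described in Lemma 3.4, and property 1 follows. Every $\kappa\le1/\varepsilon=(n/s)^{s/q}/K$ is therefore hidden. Since $k/n\le1$, this gives the second summand. $\square$

## 4. Multi-spike model

We now specialize to (1.1), with fixed exponents and $d\to\infty$. First we show that SPCA itself cannot reach the limits in Theorem 2.1. As in the proofs in [3], its directions are the eigenvectors of
$$\widetilde\Sigma=\sum_tX_t^*X_t^{*T}/\|X_t^*\|^2.$$

**Theorem 4.1.** *Let $\mu=0$, $\alpha_2>1$, and let $n\ge3$ be fixed. Replace $X_n$ by one outlier.*

- *If the outlier is $u_1+u_2$, the angle between the first SPCA direction and the line through $u_1$ tends in probability to $\frac12\arctan\frac1{n-1}>0$.*
- *If the outlier is an independent $N(0,d^\beta I_d)$ vector, the angle between the second SPCA direction and $u_2$ tends in probability to $90^\circ$.*

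The second case shows that Theorem 4.3 of [3] does not hold as stated for $l=2$. Cen, Yan and Cho [5, Remark 2] note a related failure of signs in the presence of a dominant factor.

*Proof.* Since $\tau_1/\lambda_1\to0$, each clean sign is $\pm u_1+o_p(1)$. If $w$ is the sign of the outlier, then in operator norm
$$\widetilde\Sigma=(n-1)u_1u_1^T+ww^T+o_p(1).$$
In the first case, the leading term acts on the span of $u_1,u_2$ as the matrix
$$\begin{pmatrix}n-1/2&1/2\\1/2&1/2\end{pmatrix}.$$
The angle $\vartheta$ of its first eigenvector satisfies $\tan2\vartheta=1/(n-1)$.

In the second case, $w$ is uniform on the sphere, so $w\cdot u_1$ and $w\cdot u_2$ tend to zero. The distinct limiting eigenvalues are $n-1>1>0$. The second eigenvector is therefore $\pm w+o_p(1)$. $\square$

The next theorem gives the exact conditions under which some method succeeds.

**Theorem 4.2.** *In model (1.1), let $l\le m$ and $d\to\infty$. A consistent estimator of $u_l$ exists*

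- *for fixed $n$ and $k$, if and only if $\alpha_l>1$ and $n\ge2k+l+h$;*
- *for $n\to\infty$ with $\limsup k/n<1/2$, if and only if $nd^{\alpha_l-1}\to\infty$;*
- *for $n\to\infty$ with $s\ge l+h$ fixed, if and only if*
$$n^{2s/(s-j+1-h)}=o\big(d^{\alpha_j-\max(1,\alpha_{j+1})}\big)\qquad\text{for all }j\in\{l-1,l\},\ j\ge1 .$$

*Whenever these conditions hold, consensus PCA is consistent.*

For example, take one spike, a known center and $n=2k+1$. The spike can be recovered exactly when $\lambda_1\gg n^2d$. With $49\%$ outliers, $\lambda_1\gg d/n$ is enough.

*Proof.* For large $d$ there is a gap at each $j\le m$. Also $\lambda_{j+1}/\lambda_j\to0$, and $\tau_j$ has order $d^{\max(1,\alpha_{j+1})}$.

If $s<l+h$, then $\rho_l=\infty$. If $s\ge l+h$ is fixed and $j\le l$, then $\rho_j^2$ has order
$$n^{2s/q_j}d^{\max(1,\alpha_{j+1})-\alpha_j}.$$
Theorem 2.1 gives the first and third cases.

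In the second case, $(n/s)^{s/q_j}$ is bounded. So $\rho_j\to0$ if and only if $d^{1-\alpha_j}/n\to0$. This condition for $j=l$ implies it for smaller $j$.

In all three cases, the bound of Theorem 2.3 tends to zero whenever $\rho_j$ does. $\square$

For fixed $n$, the positive result needs neither Gaussianity nor independence.

**Theorem 4.3.** *Fix $n$ and $k$ with $n\ge2k+l+h$. In model (1.1) with $\alpha_l>1$, let*
$$X_t=\mu+\sum_i\lambda_i^{1/2}Z_{ti}u_i,$$
*with $\mu=0$ if $h=0$. Suppose that*

- *the array $(Z_{ti})_{t\le n,\,i\le l}$ converges in law to an absolutely continuous limit;*
- *$\sum_{i>l}\lambda_iZ_{ti}^2=O_p(\tau_l)$ for each $t$.*

*Then consensus PCA satisfies*
$$\operatorname{err}_k(\widehat u_l)=O_p\Big(\sqrt{\tau_l/\lambda_l}+\sqrt{\lambda_l/\lambda_{l-1}}\Big)=o_p(1),$$
*where the second term is omitted for $l=1$.*

The second assumption holds whenever the scores have bounded second moments. Both assumptions hold for Gaussian vectors multiplied by independent positive scalars with any fixed law, so no moments are required.

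*Proof.* Let $j\in\{l-1,l\}$ with $j\ge1$, and fix $S$. The assumptions give $\|(I-P_j)A_S\|=O_p(\sqrt{\tau_j})$. Also $\sigma_j(P_jA_S)\ge\sqrt{\lambda_j}\,\sigma_j(Z_S)$, where $Z_S$ is the $j\times s$ matrix of leading scores, centered if $h=1$.

Since $s-h\ge j$, the limit of $Z_S$ has rank $j$ almost surely. Thus $1/\sigma_j(Z_S)=O_p(1)$. The number of sets $S$ is fixed, so Lemma 2.2 gives $\operatorname{err}_k(\widehat P_j)=O_p(\sqrt{\tau_j/\lambda_j})$. Pass from projections to $\widehat u_l$ as in Section 2, and use $\tau_{l-1}=\lambda_l+\tau_l$. $\square$

## 5. Discussion

For fixed $n\ge l+h$, the $l$th direction can survive exactly $\lfloor(n-l-h)/2\rfloor$ arbitrary outliers. The condition on the spike is $\alpha_l>1$, as it is for clean data. At the boundary $\alpha_l=1$ no estimator is consistent, although we do not identify the best limiting angle.

The results have three limitations. First, the constants depend on $l$ and $\gamma$, so growing rank and vanishing relative gaps are not covered. Second, the results are statistical rather than computational. Consensus PCA takes time linear in $d$ but can take time exponential in $n$, and the estimator used for small $\eta$ in Section 2 also needs the approximate spectrum. Third, the lower bound lets the outliers depend on the clean sample. Outliers independent of that sample may permit smaller errors near breakdown.
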